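\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\II}{\mathbb I}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{\Large\bf Exact minimax risk and the limits of truncated inversion in functional deconvolution with unknown kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study anisotropic functional deconvolution when the convolution and an unknown kernel of order $\nu$ are both observed along $M$ profiles, in Gaussian noise of variance of order $1/N$, and $M,N\to\infty$. The function lies in a Sobolev ellipsoid of mixed smoothness $(s_1,s_2)$, $s_2>1/2$. Provided that the error of interpolating between profiles is negligible, we find the minimax $L^2$-risk with its exact constant, and a non-adaptive estimator that attains it. The formula involves a ratio of Bessel functions and yields sharp thresholds below which not knowing the kernel costs nothing. We then consider all estimators that, like the one of Benhaddou and Liu, invert each profile separately and threshold the averaged coefficients. If $M$ exceeds $M_c=N^{(2s_1+1)/(2\nu)}$ by a power of $N$, their maximal risk is at least $N^{-s_1/\nu}\exp\{-\kappa\sqrt{\ln(M/M_c)}\}$ up to a logarithmic factor, with an explicit $\kappa$. For $s_1<(2\nu+1)s_2$ this bound is sharp up to logarithms, and it exceeds the minimax risk by a power of $M$.
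\end{abstract}

\section{Introduction.}
Let $f(t,u)$ be a real periodic function on $[0,1]^2$, convolved in $t$ with an unknown kernel $g(t,u)$. Noisy records $y$ of the convolution and $g^\delta$ of the kernel are available along the profiles $u_l=l/M$. In terms of Fourier coefficients in $t$, the data are
\begin{equation}\label{model}
y_m(u_l)=f_m(u_l)g_m(u_l)+\frac{\sigma_1}{\sqrt N}\zeta_{ml},\qquad
g^\delta_m(u_l)=g_m(u_l)+\frac{\sigma_2}{\sqrt N}\xi_{ml},
\end{equation}
for $m\ge1$ and $l=1,\dots,M$. The $\zeta_{ml}$ and $\xi_{ml}$ are independent standard complex Gaussian variables ($\EE|\xi_{ml}|^2=1$), and $\sigma_1,\sigma_2>0$ are fixed and known. We take $f_0=0$ and use the norm $\|f\|^2=\frac12\iint f^2=\sum_{m\ge1}\int|f_m|^2$.

Model \eqref{model} is the Fourier form of the discrete model of Benhaddou and Liu (2018, Section 4), with $N$ samples per profile and, as there, with aliasing in $t$ ignored. It is the setting in which their estimator is computed. In their continuous model, $g_m^\delta(u)$ contains a white noise in $u$ and has no pointwise values.

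Functional deconvolution with a known kernel was studied by Pensky and Sapatinas (2009), and its anisotropic version by Benhaddou, Pensky and Picard (2013). For a single noisy operator, rates of convergence were obtained by Neumann (1997), Hoffmann and Reiss (2008), Delattre, Hoffmann, Picard and Vareschi (2012) and Johannes and Schwarz (2013). Cavalier and Hengartner (2005) proved oracle inequalities in a regime where the error in the operator is negligible.

The closest work is Benhaddou and Liu (2018). They divide $y_m(u_l)$ by $g_m^\delta(u_l)$, discard the ratio when the denominator is small, average over profiles to form wavelet coefficients, and threshold these. For Sobolev smoothness, their rate transferred to \eqref{model} is, up to logarithms,
\begin{equation}\label{BL}
(MN)^{-\min\left\{\frac{2s_2}{2s_2+1},\ \frac{2s_1}{2s_1+2\nu+1}\right\}},
\end{equation}
the same as for a known kernel.

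Our objective is to find how far this can be improved, first by any method and then by a better stabilization of the inverse. Theorems \ref{th1} and \ref{th2} give the minimax risk over Sobolev ellipsoids up to a factor $1+o(1)$, whenever the interpolation error $M^{-2s_2}$ is negligible. Theorems \ref{th3} and \ref{th4} treat estimators that invert the profiles separately, when $M$ is polynomially larger than
\[
M_c=N^{(2s_1+1)/(2\nu)}.
\]
Beyond $M_c$, additional profiles reduce the risk of such estimators only by a subpolynomial factor, whatever the truncation rule, the basis and the thresholds. To our knowledge, neither the exact risk nor this barrier was known.

Several tools are borrowed. The weights are those of Pinsker (1980), and the use of the van Trees inequality for his bound follows Belitser and Levit (1995). The $g_m(u_l)$ are incidental parameters in the sense of Neyman and Scott (1948). For one slope with errors in the variables, minimax bounds go back to Nussbaum (1984), and the efficient score of Bickel and Ritov (1987) uses a posterior mean as an instrument. Polynomial approximation combined with Hermite expansions comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011); see Aronow and Lopatto (2026) for related moment matching in another problem. That averaging separate estimates leaves their bias intact is familiar from distributed estimation (Zhang, Duchi and Wainwright (2013)).

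Section 2 describes the efficient estimator, and Section 3 gives the exact risk. Section 4 treats profile-wise inversion. All proofs are in Section 5.

\section{Estimation algorithm}
We keep the kernel class of Benhaddou and Liu (2018).

\medskip\noindent{\bf Assumption A.1.} For some $\nu>0$ and $0<C_1<C_2$, the kernel belongs to
\[
\cG=\{g:\ C_1m^{-2\nu}\le|g_m(u)|^2\le C_2m^{-2\nu}\ \text{ for all } m\ge1,\ u\in[0,1]\}.
\]
Denote by $x_{ml}$, $Y_{ml}$ and $\gamma_{ml}$ the quantities $g_m^\delta(u_l)$, $y_m(u_l)$ and $g_m(u_l)$ multiplied by $\sqrt N/\sigma_2$. Then $x_{ml}=\gamma_{ml}+\xi_{ml}$ and
\[
r_m\le|\gamma_{ml}|\le r_m\sqrt{C_2/C_1},\qquad r_m=\sqrt{C_1N}\,m^{-\nu}/\sigma_2 .
\]
Let $q=I_1/I_0$ be the ratio of modified Bessel functions. For $r>0$, $x\in\mathbb C$ and a standard complex Gaussian $\xi$, define
\[
\phi_r(x)=r\,q(2r|x|)\frac{x}{|x|},\qquad
D_r(x)=|x|\,|\phi_r(x)|+|\phi_r(x)|^2-r^2,\qquad
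\cI(r)=\EE|\phi_r(r+\xi)|^2 .
\]
Thus $\phi_r(x)$ is the posterior mean of $\gamma$ given $x=\gamma+\xi$, when $\gamma$ is uniform on the circle of radius $r$.

\begin{lemma}\label{l1}
Let $x=\gamma+\xi$ with $r\le|\gamma|\le r\sqrt{C_2/C_1}$. Write $\phi=\phi_r(x)$, $D=D_r(x)$ and $U=D-\gamma\bar\phi$.
\begin{enumerate}
\item[(i)] $\cI$ is continuous, $0<\cI(r)<r^2$, $\cI(r)\sim r^4$ as $r\to0$, and $\cI(r)\sim r^2$ as $r\to\infty$.
\item[(ii)] $\EE U=0$, $\ \EE|\phi|^2\ge\cI(r)$, and $2\EE D\ge\EE|\phi|^2+\cI(r)$.
\item[(iii)] The $L^4$-norms of $\phi$, $U$ and $D-\EE D$ are at most $C\sqrt{\cI(r)}$. Moreover $\EE|U|^2\le(1+\psi(r))\cI(r)$, where $\psi\ge0$ is bounded and tends to zero at infinity.
\end{enumerate}
\end{lemma}

The same function $\cI$ is a Fisher information, which is why the upper and lower bounds below meet.

\begin{lemma}\label{l2}
Let $z\in\mathbb C$, $v=(1,z)^\top/\sqrt{1+|z|^2}$, and let $\varphi$ be uniform on $[0,2\pi)$, independent of the noise. The Fisher information about $(\re z,\operatorname{Im}z)$ in the observation $re^{i\varphi}v+(\xi,\zeta)^\top$ is $2\cI(r)(1+|z|^2)^{-2}$ times the identity matrix.
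\end{lemma}

For each frequency $m$ in use, put $M_m=\lceil\sqrt{M/\cI(r_m)}\,\rceil$. Split $\{1,\dots,M\}$ into blocks $B$ of consecutive indices with $M_m\le|B|<2M_m$. For $l\in B$, set
\begin{equation}\label{ratio}
\tilde f_{ml}=\frac{\sum_{i\in B}\overline{\phi_{r_m}(x_{mi})}\,Y_{mi}}
{\max\left\{\sum_{i\in B}D_{r_m}(x_{mi}),\ |B|\,\cI(r_m)/2\right\}} .
\end{equation}
Here the summation over profiles comes before the division. Writing $f_m(u)=\sum_{k\in\mathbb Z}\theta_{mk}e^{2\pi iku}$, we estimate $\theta_{mk}$ by
\begin{equation}\label{est}
\hat\theta_{mk}=w_{mk}\tilde\theta_{mk},\qquad
\tilde\theta_{mk}=\frac{\II(|k|<M/2)}{M}\sum_{l=1}^M\tilde f_{ml}\,e^{-2\pi iku_l},
\end{equation}
with weights $w_{mk}$ specified in Theorem \ref{th2}.

\section{Exact minimax risk}
\noindent{\bf Assumption A.2.} For some $s_1>0$, $s_2>1/2$ and $A>0$, the function $f$ belongs to
\[
\Theta=\Big\{f:\ \sum_{m\ge1}\sum_{k\in\mathbb Z}a_{mk}^2|\theta_{mk}|^2\le A^2\Big\},\qquad a_{mk}=m^{s_1}\max(1,|k|)^{s_2}.
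\]
This is a ball of the mixed Besov space $B^{s_1,s_2}_{2,2}$ in an equivalent norm. Assumptions A.1 and A.2 are in force from now on. The minimax risk is
\[
R_{M,N}=\inf_{\hat f}\ \sup_{f\in\Theta,\ g\in\cG}\EE\|\hat f-f\|^2 .
\]
Define
\[
\epsilon_m^2=\frac{\sigma_1^2}{\sigma_2^2\,M\,\cI(r_m)},\qquad
W_m(\mu)=\epsilon_m^2\sum_{k\in\mathbb Z}(1-\mu a_{mk})_+^2,
\]
\begin{equation}\label{V}
V=\min_{\mu>0}\Big[\sum_{m\ge1}W_m(\mu)+A^2\max\Big\{\mu^2,\ \frac{\sigma_2^2}{\sigma_1^2}W_1(\mu)\Big\}\Big].
\end{equation}
Below, $\mu$ denotes a minimizer in \eqref{V}, and $\lambda_{mk}=(1-\mu a_{mk})_+$.

\begin{theorem}\label{th1}
As $M,N\to\infty$, one has $R_{M,N}\ge(1-o(1))V$.
\end{theorem}

\begin{theorem}\label{th2}
Let $M,N\to\infty$ with $M^{-2s_2}=o(V)$. The estimator \eqref{est} with $w_{mk}=\min\{1,\lambda_{mk}/(1-\sqrt\mu)\}$ has risk at most $(1+o(1))V$, uniformly over $\Theta\times\cG$. Hence $R_{M,N}\sim V$.
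\end{theorem}

Some condition on $M$ is necessary. Indeed, $R_{M,N}\ge cM^{-2s_2}$, because $f_1(u)=cM^{-s_2}(e^{2\pi iMu}-1)$ vanishes on every profile.

Let $V_0$ be the value of \eqref{V} with $\cI(r)$ replaced by $r^2$ and the maximum replaced by $\mu^2$. This is Pinsker's bound for the known kernel $g_m=\sqrt{C_1}m^{-\nu}$, so $V/V_0$ is the price of not knowing the kernel.

\begin{corollary}\label{cor}
Let $M,N\to\infty$.
\begin{enumerate}
\item[(i)] Suppose $s_1>(2\nu+1)s_2$ and $M=O(M_c)$. Put $Z=\sum_{m\ge1}m^{2\nu-s_1/s_2}$ and $\vartheta=2s_2A^2\sigma_2^2/(Z\sigma_1^2)$. Then
\[
\frac V{V_0}\longrightarrow
\begin{cases}1&\text{if }\vartheta\le1,\\[2pt]
\dfrac{2s_2+\vartheta}{(2s_2+1)\,\vartheta^{1/(2s_2+1)}}>1&\text{if }\vartheta>1.\end{cases}
\]
\item[(ii)] Suppose $s_1<(2\nu+1)s_2$. Then $V/V_0\to1$ if and only if $M=o(M_c)$. If $M\ge M_c$, the condition of Theorem \ref{th2} holds and
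$V\asymp N^{-s_1/\nu}(M_c/M)^{2s_1/(2s_1+4\nu+1)}$.
\end{enumerate}
\end{corollary}

\begin{remark}
The two thresholds have different causes. In (i), the kernel noise is multiplied by $f$. The least favourable $f$ can spend part of its norm on a smooth component that only amplifies this noise, and doing so pays exactly when $\vartheta>1$. In (ii), the relevant frequencies of the kernel sink to the noise level of a single profile once $M\asymp M_c$. The least favourable kernel has independent uniform phases and nearly minimal modulus.
\end{remark}

\begin{remark}
The estimator \eqref{est} uses $s_1,s_2,A,\nu$ and $C_1$. We make no claim about sharp adaptation, or about exact constants for other Besov balls.
\end{remark}

\section{Limits of profile-wise inversion}
Call an estimator \emph{profile-wise} if it has the form
\begin{equation}\label{pw}
\hat f=\sum_\omega\chi_\omega\hat\beta_\omega\Psi_\omega,\qquad \hat\beta_\omega=\sum_{l=1}^MT_{\omega l}.
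\end{equation}
Here $\{\Psi_\omega\}$ is any non-random orthonormal basis of real $L^2([0,1]^2)$. Each $T_{\omega l}$ is any real measurable function of the two records of profile $l$, at all frequencies. The $\chi_\omega$ are any $\{0,1\}$-valued random variables; they may depend on all the data, and even on $f$ and $g$. No moments are assumed.

The estimator of Benhaddou and Liu (2018), with the truncation applied to each $g_m^\delta(u_l)$, has this form. So does every variant of it with another regularized inverse, another basis, or another keep-or-kill rule such as hard block thresholding. Put
\[
L=\ln\frac M{M_c},\qquad
\rho=\frac{\sqrt{C_2}+\sqrt{C_1}}{\sqrt{C_2}-\sqrt{C_1}},\qquad
\kappa=2\sqrt{\frac{s_1\ln\rho}{\nu}},\qquad
\Gamma=N^{-s_1/\nu}e^{-\kappa\sqrt L}.
\]
In the next two theorems $N\ge1$ may be bounded or not, and
\begin{equation}\label{many}
M\to\infty,\qquad M\ge M_c^{1+\varsigma}\ \text{ for a fixed }\varsigma>0 .
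\end{equation}
In particular $L\asymp\ln M$.

\begin{theorem}\label{th3}
Under \eqref{many}, for large $M$, every profile-wise estimator satisfies
\[
\sup_{f\in\Theta,\ g\in\cG}\EE\|\hat f-f\|^2\ge cL^{-2}\,\Gamma .
\]
This holds even if the supremum is restricted to $f$ and $g$ that are even in $t$ and do not depend on $u$.
\end{theorem}

\begin{theorem}\label{th4}
Assume \eqref{many} and $s_1<(2\nu+1)s_2$. For large $M$, there is a profile-wise estimator with risk at most $L^{C}\,\Gamma$, uniformly over $\Theta\times\cG$.
\end{theorem}

\begin{remark}
Let $s_1<(2\nu+1)s_2$, $N\to\infty$, and let \eqref{many} hold. In units of $N^{-s_1/\nu}$, the rate \eqref{BL}, the minimax risk and the best profile-wise risk are, up to logarithms,
\[
e^{-\frac{2s_1}{2s_1+2\nu+1}L}\ \ll\ e^{-\frac{2s_1}{2s_1+4\nu+1}L}\ \ll\ e^{-\kappa\sqrt L}.
\]
In this range, therefore, no estimator attains \eqref{BL} uniformly over $\cG$, and every profile-wise estimator loses a further power of $M$. The constant $C_2$ plays no role in $V$, but it enters the profile-wise rate through $\kappa$.
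\end{remark}

The following lemma is what lets us dispense with moment assumptions.

\begin{lemma}\label{l3}
Let $T_1,\dots,T_M$ be independent, with $\PP(|\sum_lT_l-\beta|>\Delta)\le\eta\le1/300$ for some $\beta\in\mathbb R$ and $\Delta>0$. Let $T_l'$ be $T_l$ clipped to within $2\Delta$ of its median. Then $\sum_l\PP(T_l'\ne T_l)\le16\eta$ and $\sum_l\Var T_l'\le8\Delta^2$.
\end{lemma}

\section{Proofs}
Positive constants $c,C$ depend only on the fixed parameters. Multiplying $f$, $y$ and $A$ by $\sigma_2/\sigma_1$ multiplies all risks, $V$ and $V_0$ by the same factor. We may therefore assume $\sigma_1=\sigma_2$, so that
\[
x_{ml}=\gamma_{ml}+\xi_{ml},\qquad Y_{ml}=f_m(u_l)\gamma_{ml}+\zeta_{ml},\qquad \epsilon_m^2=1/(M\cI(r_m)).
\]

\noindent{\bf Proof of Lemma \ref{l1}.}
The function $q$ is increasing, $q<1$, $q(t)\le t/2$, $q(t)\sim t/2$ at zero, and $1-q(t)\le C/(1+t)$. Part (i) follows by dominated convergence.

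Put $v=r^2-|\phi|^2$, so that $U=\xi\bar\phi-v$. Differentiating the posterior mean gives $\partial_x\phi=v$. Gaussian integration by parts then gives $\EE\xi\bar\phi=\EE\,\partial_{\bar x}\bar\phi=\EE v$, so $\EE U=0$. If $|\gamma|=r$, averaging over the phase of $\gamma$ yields $\EE D=\EE\gamma\bar\phi=\EE|\phi|^2=\cI(r)$. Both $|\phi|^2$ and
\[
2D-|\phi|^2=2|x||\phi|+|\phi|^2-2r^2
\]
increase with $|x|$, and $|x|$ increases stochastically with $|\gamma|$. This proves (ii).

For $r\le1$, each of $|\phi|$, $|D|$ and $|U|$ is at most $Cr^2(1+|x|^2)$. For $r\ge1$, we have $\|v\|_4\le C$, since $v\le Cr^2/(1+r|x|)$ and $\PP(|x|\le r/2)\le e^{-r^2/4}$. Also $|\phi|\le r$ and $|D-r|x||\le C+v$. These bounds give the $L^4$-estimates, as well as $\|U\|_2\le r+C$. With (i), this proves (iii). $\Box$

\medskip\noindent{\bf Proof of Lemma \ref{l2}.}
Denote the observation by $O$, and put $v'=(-\bar z,1)^\top/\sqrt{1+|z|^2}$. The variables $X=v^*O$ and $X'=v'^*O$ are independent and distributed as $re^{i\varphi}+\xi$ and $\zeta$. The density of $O$ depends on $z$ only through the factor $I_0(2r|X|)$. The derivative of $v$ in a direction $h\in\mathbb C$ is $iav+hv'/(1+|z|^2)$ with $a$ real, and the first term leaves $|X|$ unchanged. Hence the score is $2\re\{\bar h\,\overline{\phi_r(X)}X'\}/(1+|z|^2)$. Its variance is $2|h|^2\cI(r)/(1+|z|^2)^2$. $\Box$

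\medskip\noindent{\bf Proof of Lemma \ref{l3}.}
Let $T_l^s$ be $T_l$ minus an independent copy. Then $\PP(|\sum T_l^s|>2\Delta)\le2\eta$, and L\'evy's inequality gives $\PP(\max_l|T_l^s|>2\Delta)\le4\eta$. By independence, $\sum_l\PP(|T_l^s|>2\Delta)\le-\ln(1-4\eta)\le8\eta$. The first claim follows, since $\PP(T_l'\neq T_l)\le2\PP(|T_l^s|>2\Delta)$.

The symmetrization $S$ of $\sum T_l'$ therefore satisfies $\PP(|S|>2\Delta)\le34\eta$. Its summands are bounded by $4\Delta$. If $s^2=\Var S>16\Delta^2$, then $\EE S^4\le3s^4+16\Delta^2s^2\le4s^4$. The Paley--Zygmund inequality would give $\PP(|S|>s/2)\ge9/64>34\eta$, a contradiction. $\Box$

\medskip
For Theorems \ref{th1} and \ref{th2} we need some properties of \eqref{V}. Write
\[
W_m=W_m(\mu),\quad W=\sum_mW_m,\quad m_*=\mu^{-1/s_1},\quad \epsilon_*=\max_{m\le m_*}\epsilon_m,\quad \alpha=\min(s_2,1).
\]

\begin{lemma}\label{l4}
As $M,N\to\infty$, $V\to0$ and $\mu\to0$. There is $b\in[0,A^2)$ such that, with $b_m=b\,\II(m=1)$ and $v_m=(1+b_m)\epsilon_m^2$,
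\begin{gather}
W_1\le\mu^2,\qquad b(\mu^2-W_1)=0,\qquad \sum_{m,k}v_m\lambda_{mk}(1-\lambda_{mk})=(A^2-b)\mu^2,\label{kkt}\\
V=W+A^2\mu^2=\sum_{m,k}v_m\lambda_{mk},\qquad \epsilon_*^2\le C(A^2-b)\mu^2/m_*,\label{val}\\
\max_{m\le m_*}m^{-2s_1}\epsilon_m^{2\alpha}=o(V),\qquad \max_mm^{-2s_1}W_m\le\mu^2+o(V).\label{small}
\end{gather}
\end{lemma}

\noindent{\bf Proof.}
At any fixed argument, the terms $W_m$ in \eqref{V} are finitely many and tend to zero. So $V\to0$, and hence $\mu\to0$.

The objective in \eqref{V} is the maximum of two convex $C^1$ functions. At the minimum there is therefore $b\in[0,A^2]$ with $W'+bW_1'+2(A^2-b)\mu=0$, where $b=0$ if $W_1<\mu^2$ and $b=A^2$ if $W_1>\mu^2$. This equation is the last identity in \eqref{kkt}. The left side of that identity is positive, so $b<A^2$. The rest of \eqref{kkt} and the identities in \eqref{val} follow.

Since $\cI(r)\asymp\min(r^2,r^4)$, each term of the sum in \eqref{kkt} with $k=0$ and $m_*/4\le m\le m_*/2$ is at least $c\epsilon_*^2$. This gives the inequality in \eqref{val}.

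If $\alpha=1$, the first part of \eqref{small} follows from \eqref{val}. Otherwise put $K_m=(\mu m^{s_1})^{-1/s_2}$. We have $K_m\le C(1+\sum_k\lambda_{mk})$, so $K_m\epsilon_m^2\le CV$ for $m\le m_*$. Thus
\[
m^{-2s_1}\epsilon_m^{2s_2}\le m^{-s_1}\epsilon_m^{2s_2}=\mu(K_m\epsilon_m^2)^{s_2}\le CV^{1/2+s_2}=o(V).
\]
For fixed $m$, Riemann sums and Lemma \ref{l1}(i) give
\begin{equation}\label{fixed}
W_m\sim c(s_2)\,\epsilon_m^2K_m,\qquad W_m/W_1\to m^{2\nu-s_1/s_2}.
\end{equation}
If $2\nu\le s_1/s_2$, this implies $W_m\le W_1+o(V)$. If $2\nu>s_1/s_2$, it implies $W/W_1\to\infty$, so $W_m=o(V)$. Finally, $m^{-2s_1}W_m\le m^{-2s_1}V$ takes care of large $m$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th1}.}
\underline{The prior on $f$.} Fix $\eta\in(0,1)$. Let $T=\ln(1/\mu)$, $\Omega=\{(m,k):T<a_{mk}<1/\mu\}$ and $\tau_{mk}=v_m\lambda_{mk}/(\mu a_{mk})$. Set $\theta_{10}=\sqrt b$ and
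\[
\theta_{mk}=\sqrt{(1-\eta)\tau_{mk}/2}\ (\pi_{mk}+i\pi'_{mk}),\qquad(m,k)\in\Omega,
\]
and let all other coefficients vanish. The $\pi_{mk},\pi'_{mk}$ are i.i.d., with a smooth compactly supported density of mean zero, variance one and Fisher information at most $1+\eta$.

By \eqref{kkt} and \eqref{val}, $\sum a_{mk}^2\tau_{mk}=A^2-b$, and each term is at most $C(A^2-b)/m_*$. Hoeffding's inequality gives
\begin{equation}\label{bad}
\PP(f\notin\Theta)\le e^{-c_\eta m_*}=o(V).
\end{equation}
On $\{f\in\Theta\}$, the Cauchy--Schwarz inequality gives, for all $m$ and $u$,
\[
|f_m(u)-\sqrt{b_m}|\le\delta_T:=A\Big(\sum_k\min\{T^{-2},a_{1k}^{-2}\}\Big)^{1/2}\to0 .
\]

\noindent\underline{The prior on $g$.} Given $f$, draw independent uniform phases $\varphi_{ml}$ and put
\[
\gamma_{ml}=\frac{r_m'e^{i\varphi_{ml}}}{\sqrt{1+|f_m(u_l)|^2}},\qquad r_m'=(1+\delta_T)\sqrt{1+b_m}\;r_m .
\]
Take $g$ piecewise constant between profiles. On $\{f\in\Theta\}$ we have $1\le|\gamma_{ml}|/r_m\le(1+\delta_T)/(1-\delta_T)$. Since $C_1<C_2$, eventually $g\in\cG$ on this event.

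\noindent\underline{The Bayes risk.} Given $f$, the pairs $(x_{ml},Y_{ml})$ are independent and have the law in Lemma \ref{l2}, with $z=f_m(u_l)$ and $r=r_m'$. The prior mean of the Fisher information about $\re\theta_{mk}$, or about $\operatorname{Im}\theta_{mk}$, is therefore
\[
2\cI(r_m')\sum_l\EE(1+|f_m(u_l)|^2)^{-2}=(2+o(1))\frac{M\cI(r_m')}{(1+b_m)^2}=\frac{2+o(1)}{v_m},
\]
uniformly in $m$. In the last step, Lemma \ref{l1}(i) gives $\cI(r_m')\sim\cI(r_m)$ uniformly in $m\ge2$, and $\cI(r_1')\sim(1+b)\cI(r_1)$ because $r_1\to\infty$.

The van Trees inequality (Gill and Levit (1995)) bounds the Bayes risk for a real parameter from below by the reciprocal of the mean Fisher information plus the information of the prior. Apply it to each real coordinate given the others, and then use Jensen's inequality. For $(m,k)\in\Omega$, this yields
\[
\EE|\hat\theta_{mk}-\theta_{mk}|^2\ge(1-o(1))\frac{1-\eta}{1+\eta}\cdot\frac{v_m\tau_{mk}}{v_m+\tau_{mk}}=(1-o(1))\frac{1-\eta}{1+\eta}\,v_m\lambda_{mk}.
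\]
There are at most $T^C$ pairs with $a_{mk}\le T$. By \eqref{val}, $\sum_\Omega v_m\lambda_{mk}\ge V-CT^C\epsilon_*^2=(1-o(1))V$.

We may project $\hat f$ onto $\Theta$, and then the loss is bounded on the support of the prior. By \eqref{bad}, the Bayes risk exceeds the maximal risk over $\Theta\times\cG$ by at most $o(V)$. It remains to let $\eta\to0$. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th2}.}
Only $m\le m_*$ are used, and all $o(1)$ terms below are uniform in such $m$, in $f$ and in $g$. Put $F_m^2=\sum_ka_{1k}^2|\theta_{mk}|^2$. Then $\sum m^{2s_1}F_m^2\le A^2$ and $\sup|f_m|\le CF_m$.

\noindent\underline{Oscillation within blocks.} Since $M_m=\lceil M\epsilon_m\rceil$, a block $B$ spans an interval $J_B$ of length at most $2\epsilon_m$. Also $|B|\le4M\epsilon_m$ unless $|B|=1$. Let $\operatorname{osc}_B$ be the oscillation of $f_m$ on $J_B$. Morrey's inequality gives $\operatorname{osc}_B^2\le C\epsilon_m^{2\alpha-1}[f_m]^2_{H^\alpha(J_B)}$, and these squared seminorms sum to at most $CF_m^2$. Hence
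\begin{equation}\label{osc}
\max_B\operatorname{osc}_B=o(1),\qquad M^{-1}\sum_B|B|\operatorname{osc}_B^2\le C\epsilon_m^{2\alpha}F_m^2 .
\end{equation}

\noindent\underline{One block.} Fix $m$ and $B$. Write $f_l=f_m(u_l)$, and let $\phi_l,D_l,U_l$ be the variables of Lemma \ref{l1} for profile $l$. With sums over $l\in B$, put
\[
h=|B|\cI(r_m)\ge1/\epsilon_m,\quad e=\sum\EE|\phi_l|^2,\quad S=\sum D_l,\quad d=\EE S,\quad f_B=d^{-1}\sum f_l\,\EE D_l .
\]
By Lemma \ref{l1}(ii), $f_B$ is a convex combination of the $f_l$, and
\begin{equation}\label{amgm}
e\ge h,\qquad d\ge(e+h)/2\ge\sqrt{eh}.
\end{equation}
The numerator of \eqref{ratio} equals $f_BS+Q$, where
\[
Q=\sum\big[\bar\phi_l\zeta_l-f_lU_l+(f_l-f_B)(D_l-\EE D_l)\big]
\]
is a sum of independent centered variables. By Lemma \ref{l1}(iii),
\[
\|Q\|_4+\|S-d\|_4\le C\sqrt h,\qquad \|\EE(Q\mid x)\|_4\le CF_m\sqrt h .
\]
Since $r_m\to\infty$ for each fixed $m$, we have $\psi(r_m)F_m^2\le A^2\psi(r_m)m^{-2s_1}=o(1)$. Together with \eqref{osc}, this gives
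\[
\EE|Q|^2\le(1+o(1))\big(1+\min_{l\in B}|f_l|^2\big)\,e .
\]
Let $\hat d=\max(S,h/2)$. Then $\tilde f_{ml}=f_B+Q/d+\Delta$, where
\[
\Delta=\frac{Q(d-\hat d)}{d\,\hat d}+f_B\frac{S-\hat d}{\hat d}.
\]
As $d\ge h$, we have $|d-\hat d|\le|S-d|$ and $|S-\hat d|\le2|S-d|^2/h$. It follows that $\|\Delta\|_2\le C/h$. Conditioning on $x$ first also gives $|\EE\Delta|\le CF_m/h$. Using \eqref{amgm}, we conclude that
\[
|\EE\tilde f_{ml}-f_B|\le C\epsilon_mF_m,\qquad
\Var\tilde f_{ml}\le(1+o(1))\big(1+\min_{i\in B}|f_i|^2\big)/h .
\]

\noindent\underline{The coefficients.} The blocks are independent, and the functions $f_m$ are uniformly bounded and equicontinuous. Hence
\[
\Var\tilde\theta_{mk}\le(1+o(1))\,\epsilon_m^2\Big(1+\frac1M\sum_l|f_m(u_l)|^2\Big)=(1+o(1))\,\epsilon_m^2\Big(1+\sum_{k'}|\theta_{mk'}|^2\Big).
\]
By the Cauchy--Schwarz inequality, $\sum_{|k|<M/2}|\sum_{j\ne0}\theta_{m,k+jM}|^2\le CM^{-2s_2}F_m^2$. The same bound holds for $\sum_{|k|\ge M/2}|\theta_{mk}|^2$. The discrete Parseval identity and \eqref{osc} now give
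\begin{equation}\label{bias}
\sum_{k\in\mathbb Z}|\EE\tilde\theta_{mk}-\theta_{mk}|^2\le C(\epsilon_m^{2\alpha}+M^{-2s_2})F_m^2 .
\end{equation}
By \eqref{small}, the sum of \eqref{bias} over $m\le m_*$ is $o(V)$. We also have $\lambda_{mk}\le w_{mk}\le(1+o(1))\lambda_{mk}$ and $\sum(1-w_{mk})^2|\theta_{mk}|^2\le V$. Therefore
\[
\EE\|\hat f-f\|^2\le W+\sum_{m,k}\frac{(1-w_{mk})^2+W_m}{a_{mk}^2}\,a_{mk}^2|\theta_{mk}|^2+o(V).
\]
If $a_{mk}>\mu^{-1/2}$, the fraction is at most $\mu^2+\mu V$. Otherwise $w_{mk}=1$, and the fraction is at most $\mu^2+o(V)$ by \eqref{small}. The risk is thus at most $W+A^2\mu^2+o(V)=(1+o(1))V$. $\Box$

\medskip\noindent{\bf Proof of Corollary \ref{cor}.}
Put $H_m=\epsilon_m^2\sum_k\lambda_{mk}(1-\lambda_{mk})$, so that $W_m+H_m\le C\epsilon_m^2K_m$.

(i) By \eqref{val}, $m_*^{2s_1+2\nu+1}\le CMN$. Since $M=O(M_c)$, this gives $r_m\ge c$ for $m\le m_*$, and so $W_m+H_m\le Cm^{2\nu-s_1/s_2}W_1$. For fixed $m$, Riemann sums give $H_m\sim W_m/(2s_2)$. By \eqref{fixed} and dominated convergence, $W\sim ZW_1$ and $\sum H_m\sim ZW_1/(2s_2)$.

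With $t=\mu^2/W_1$, conditions \eqref{kkt} become
\[
t\ge1,\qquad b(t-1)=0,\qquad 2s_2(A^2-b)t=Z+b+o(1).
\]
Hence $t\to\max(1,1/\vartheta)$. By \eqref{fixed},
\[
V\sim(Z+A^2t)W_1\sim(Z+A^2t)\,t^{-1/(2s_2+1)}\big(c(s_2)\epsilon_1^2\big)^{2s_2/(2s_2+1)}.
\]
The same computation applies to $V_0$, with $b=0$ and $t\to1/\vartheta$. Taking the ratio proves (i).

(ii) For $m\le m_*$ we have $\epsilon_m^2K_m\le C\epsilon_*^2(m/m_*)^{2\nu-s_1/s_2}$, and the exponent exceeds $-1$. So $W\asymp\sum H_m\asymp m_*\epsilon_*^2$ and $W_1=o(W)$. By \eqref{kkt} and \eqref{val}, $b=0$ and $V\asymp m_*\epsilon_*^2\asymp m_*^{-2s_1}$. The same relations hold for $V_0$. Solving for $m_*$ gives
\[
V\asymp(MN)^{-2s_1/(2s_1+2\nu+1)}+(MN^2)^{-2s_1/(2s_1+4\nu+1)} .
\]
For $M\ge M_c$ this is the stated order, and $V\ge c/M\gg M^{-2s_2}$.

If $M=o(M_c)$, the minimizer for $V_0$ has $m_*^{2\nu}=o(N)$. Then $\cI(r_m)\sim r_m^2$ uniformly in $m\le m_*$, so $V_0\le V\le(1+o(1))V_0$. If $M\ge cM_c$ along a subsequence, the minimizer for $V$ has $m_*^{2\nu}\ge cN$. Then $\cI(r_m)\le(1-c)r_m^2$ for $m_*/4\le m\le m_*/2$. These frequencies carry a fixed fraction of $V$, so $V_0\le(1-c)V$. $\Box$

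\medskip\noindent{\bf Proof of Theorem \ref{th3}.}
Let $R>0$ bound the risk of \eqref{pw} over the restricted class. Put
\[
t=\frac{\kappa\sqrt L}{4s_1},\qquad n=\lceil N^{1/(2\nu)}e^t\rceil,\qquad h=\frac{A}{3(2n)^{s_1}},\qquad d=\Big\lceil\frac L{4\nu t}\Big\rceil+d_0,
\]
where $d_0$ is a large fixed integer. Then $d\asymp t\asymp\sqrt L$, $r_n\asymp e^{-\nu t}$ and $h^2\rho^{-2d}\asymp\Gamma$. It suffices to prove
\begin{equation}\label{goal}
h\le C\rho^dd^2\sqrt R ,
\end{equation}
and we may assume that $d^2\sqrt R\le h/2$. Let $\beta_\omega=\langle f,\Psi_\omega\rangle$. Whatever the $\chi_\omega$ are, the loss is at least $\sum_\omega\ell_\omega$, where $\ell_\omega=\min\{(\hat\beta_\omega-\beta_\omega)^2,\beta_\omega^2\}$.

\noindent\underline{The hypotheses.} For $n\le m<2n$, let $e_m$ be the unit vector $2\cos(2\pi m\,\cdot)$, constant in $u$. Put $c_{m\omega}=\langle e_m,\Psi_\omega\rangle$ and $c_\omega=(n^{-1}\sum_mc_{m\omega}^2)^{1/2}$, so that $\sum_\omega c_\omega^2=1$.

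The reference hypothesis has $\gamma_{ml}=r_m$ for all $m,l$, and $f^0=hn^{-1/2}\sum_{n\le m<2n}\pm e_m$. For random signs, the Paley--Zygmund inequality gives $|\beta_\omega(f^0)|\ge hc_\omega/2$ with probability at least $3/16$. So we can fix the signs in such a way that
\begin{equation}\label{signs}
\sum_\omega c_\omega^2\,\II\big(|\beta_\omega(f^0)|\ge hc_\omega/2\big)\ge3/16 .
\end{equation}
The subscript $0$ refers to this hypothesis.

Let $p_0,\dots,p_d$ be the extremal points of the Chebyshev polynomial of degree $d$ on $[1,C_2/C_1]$. Lagrange interpolation at these points gives the classical bound
\begin{equation}\label{cheb}
|P(0)|\le\tfrac12(\rho^d+\rho^{-d})\max_i|P(p_i)|\qquad\text{whenever }\deg P\le d .
\end{equation}
Let $\mathcal H_m$ consist of the $8(d+1)$ hypotheses that differ from the reference only at frequency $m$, where
\[
f_m\equiv\pm jh,\qquad \gamma_{ml}\equiv\gamma=\pm r_m\sqrt{p_i},\qquad j\in\{1,2\},\quad 0\le i\le d,
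\]
the two signs being chosen separately. All these hypotheses belong to the restricted class.

\noindent\underline{Choice of a frequency and a coefficient.} Put $\Delta_\omega=d\sqrt R\,c_\omega$. Let $T'_{\omega l}$ be $T_{\omega l}$ clipped to within $2\Delta_\omega$ of its $\PP_0$-median, and define
\[
G_{m\omega l}=\EE_0(T'_{\omega l}\mid\re x_{ml},\re Y_{ml}),\qquad
v_\omega=\sum_l\Var_0T'_{\omega l},\qquad v_{m\omega}=\sum_l\Var_0G_{m\omega l}.
\]
Independence across frequencies gives $\sum_mv_{m\omega}\le v_\omega$.

Draw $(m,\omega)$ with probability $c_{m\omega}^2/n$. By Markov's inequality, each of the following four bounds fails with probability at most $1/d$:
\begin{equation}\label{four}
\begin{gathered}
\EE_0\ell_\omega\le dRc_\omega^2,\qquad
\sum_{H\in\mathcal H_m}\EE_H\ell_\omega\le8d(d+1)Rc_{m\omega}^2,\\
c_\omega^2\le d\,c_{m\omega}^2,\qquad
v_{m\omega}\le\frac{d\,v_\omega c_{m\omega}^2}{n\,c_\omega^2}.
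\end{gathered}
\end{equation}
By \eqref{signs}, for large $M$ some pair with $c_{m\omega}\ne0$ satisfies \eqref{four} and $|\beta_\omega(f^0)|\ge hc_\omega/2\ge\Delta_\omega$. Fix this pair, and put
\[
S=\sum_lT'_{\omega l},\qquad \Delta=d^2\sqrt R\,|c_{m\omega}| .
\]
The first bound in \eqref{four} gives $\PP_0(|\hat\beta_\omega-\beta_\omega|>\Delta_\omega)\le1/d$. By Lemma \ref{l3} and the last two bounds in \eqref{four},
\begin{equation}\label{clip}
\sum_l\PP_0(T'_{\omega l}\ne T_{\omega l})\le\frac{16}d,\qquad
v_\omega\le8\Delta_\omega^2\le\frac{8\Delta^2}d,\qquad v_{m\omega}\le\frac{\Delta^2}n .
\end{equation}

\noindent\underline{The clipped sum is nearly unbiased.} Under $H\in\mathcal H_m$, the law of one profile differs from the reference only by a shift of $\sqrt2(\re x_{ml},\re Y_{ml})$, a Gaussian vector with identity covariance. The shift is
\[
z=(z_1,z_2)=\sqrt2\,(\gamma-r_m,\ f_m\gamma-f^0_mr_m),\qquad |z|\le Cr_n,\quad|z_2|\le Chr_n .
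\]
The likelihood ratio of one profile exceeds $2$ with $\PP_H$-probability at most $e^{-c/r_n^2}$, which is $o(1/M)$ by \eqref{many}. So $\EE_HX\le2\EE_0X+o(1/M)$ for every $[0,1]$-valued function $X$ of one profile. Applying this to the clipping indicators and to $(T'_{\omega l}-\EE_0T'_{\omega l})^2/(4\Delta_\omega)^2$, we obtain from \eqref{clip}
\[
\PP_H(S\ne\hat\beta_\omega)=o(1),\qquad\Var_HS=o(\Delta^2).
\]
On $\mathcal H_m$, the coefficient $\beta_\omega$ takes four values that are at least $h|c_{m\omega}|$ apart. We can therefore fix $j\in\{1,2\}$ such that $|\beta_\omega|\ge h|c_{m\omega}|/2\ge\Delta$ for both signs of $f_m=\pm jh$. For the hypotheses with this $j$, \eqref{four} gives $\PP_H(|\hat\beta_\omega-\beta_\omega|>\Delta)=o(1)$. Chebyshev's inequality now yields
\begin{equation}\label{unb}
|\EE_HS-\beta_\omega(H)|\le2\Delta .
\end{equation}

\noindent\underline{Its mean is nearly a polynomial.} We have $\EE_HT'_{\omega l}=\EE_HG_{m\omega l}$. Expanding $G_{m\omega l}$ in orthonormal Hermite polynomials under $\PP_0$ gives
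\[
\EE_HS=\sum_l\sum_{a,b\ge0}G_l^{ab}\frac{z_1^az_2^b}{\sqrt{a!\,b!}},\qquad
\sum_l\sum_{a+b\ge1}(G_l^{ab})^2=v_{m\omega}.
\]
For fixed $i$, multiply by the sign of $f_m$ and average over the four choices of signs. This turns $\beta_\omega(H)$ into $jhc_{m\omega}$, and it removes all terms with $b=0$.

The terms with $a+b\le2d$ form a polynomial of degree at most $2d$ in $(\gamma,f_m\gamma)$. Only monomials of even total degree that are odd in $f_m$ survive the averaging. These terms therefore yield $P(p_i)$, where $P$ does not depend on $i$, $\deg P\le d$ and $P(0)=0$.

For the remaining terms,
\[
\sum_{a+b>2d,\ b\ge1}\frac{z_1^{2a}z_2^{2b}}{a!\,b!}\le z_2^2\sum_{k\ge2d}\frac{|z|^{2k}}{k!}\le Ch^2(Cr_n)^{4d}.
\]
By the Cauchy--Schwarz inequality and \eqref{clip}, they contribute at most $C\Delta\{Mh^2n^{-1}(Cr_n)^{4d}\}^{1/2}$. Here $Mh^2/n\le Ce^L$. Since $d\asymp t$, a large enough $d_0$ gives
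\[
(Cr_n)^{4d}\le\exp\{-L-4\nu td_0+Cd\}\le e^{-L}.
\]
So the contribution is at most $C\Delta$.

With \eqref{unb}, we get $|jhc_{m\omega}-P(p_i)|\le C\Delta$ for all $i$. Applying \eqref{cheb} to $jhc_{m\omega}-P$ gives $h|c_{m\omega}|\le C\rho^d\Delta$, which is \eqref{goal}. $\Box$

\medskip\noindent{\bf Proof of Theorem \ref{th4}.}
With functions $\Phi_m$ chosen below, put
\[
\hat\theta_{mk}=\frac{\II(a_{mk}^2\le1/\Gamma)}{M}\sum_{l=1}^MY_{ml}\,\Phi_m(x_{ml})\,e^{-2\pi iku_l}.
\]
This is a profile-wise estimator in the trigonometric basis. Let $\delta_m$ be the supremum of $|1-\gamma_{ml}\EE\Phi_m(x_{ml})|$, and $\Sigma_m$ that of $\Var(Y_{ml}\Phi_m(x_{ml}))$, over $\Theta\times\cG$.

Since $M^{-2s_2}\le1/M=o(\Gamma)$, all retained $k$ satisfy $|k|<M/2$. The argument leading to \eqref{bias} bounds the risk by
\begin{equation}\label{pwrisk}
C\Gamma+C\max_mm^{-2s_1}\delta_m^2+\frac CM\sum_m(\Gamma m^{2s_1})^{-1/(2s_2)}\Sigma_m,
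\end{equation}
where $m$ ranges up to $\Gamma^{-1/(2s_1)}$. We will use the identity $N^{1/(2\nu)}/M=N^{-s_1/\nu}e^{-L}$.

\noindent\underline{Case 1: $r=r_m>\sqrt L$.} Take the truncated inverse $\Phi_m(x)=\II(|x|>r/2)/x$. Averaging over circles centered at $\gamma$ gives $\gamma\,\EE(1/x)=1-e^{-|\gamma|^2}$. The density of $x$ is at most $e^{-r^2/4}$ on $\{|x|\le r/2\}$. Hence $\delta_m\le Cr^2e^{-r^2/4}$. As $m^{-2s_1}\asymp N^{-s_1/\nu}r^{2s_1/\nu}$, we get $m^{-2s_1}\delta_m^2\le C\Gamma$.

On $\{|x|>r/2\}$ we have $Y\Phi_m(x)-f_m=(\zeta-f_m\xi)/x$, so $\Sigma_m\le C/r^2$. Since $2\nu-s_1/s_2>-1$, these frequencies contribute at most $e^{C\sqrt L}N^{1/(2\nu)}/M=o(\Gamma)$ to the last term of \eqref{pwrisk}.

\noindent\underline{Case 2: $r=r_m\le\sqrt L$.} Put $t=\ln(mN^{-1/(2\nu)})$, so that $r\asymp e^{-\nu t}$ and $t\ge-C\ln L$. For a large constant $C_3$, let
\[
d=\Big\lceil\frac{(\kappa\sqrt L/2-s_1t-C_3\ln L)_+}{\ln\rho}\Big\rceil\le C\sqrt L .
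\]
Let $1-\sum_{j=1}^dq_jp^j$ be the Chebyshev polynomial of degree $d$ in $p\in[1,C_2/C_1]$, normalized to equal one at zero. It is bounded by $2\rho^{-d}$ on that interval. Its roots exceed one, so $|q_j|\le\binom dj$.

Let $\EE'$ denote expectation over an auxiliary standard complex Gaussian $\xi'$, and define
\[
\Phi_m(x)=\sum_{j=1}^dq_jr^{-2j}\,\EE'\big[(x+i\xi')^{j-1}(\bar x+i\bar\xi')^j\big].
\]
The variables $\xi+i\xi'$ and $\bar\xi+i\bar\xi'$ have squares and product of mean zero. By Wick's formula, the $j$th bracket has mean $\gamma^{j-1}\bar\gamma^j$. Therefore $\delta_m\le2\rho^{-d}$, and $m^{-2s_1}\delta_m^2\le4L^{2C_3}\Gamma$.

If $d=0$, then $\Sigma_m=0$. Let $d\ge1$. The $j$th bracket has $L^2$-norm at most $(CL)^j$, so
\[
\Sigma_m\le CL(1+CLr^{-2})^{2d}\le e^{4\nu dt'},\qquad t'=t+C_4\ln L>0,
\]
where $C_4$ does not depend on $C_3$. For large $C_3$ we have $d\ln\rho+s_1t'\le\kappa\sqrt L/2-\ln L$. The arithmetic--geometric mean inequality then gives
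\[
4\nu dt'\le\frac{\nu}{s_1\ln\rho}\Big(\frac{\kappa\sqrt L}2-\ln L\Big)^2\le L-c\sqrt L\ln L .
\]
In this case there are at most $N^{1/(2\nu)}e^{C\sqrt L}$ frequencies, and each has $(\Gamma m^{2s_1})^{-1/(2s_2)}\le e^{C\sqrt L}$. Their contribution to the last term of \eqref{pwrisk} is at most $N^{-s_1/\nu}\exp\{C\sqrt L-c\sqrt L\ln L\}=o(\Gamma)$. Combining the two cases in \eqref{pwrisk} completes the proof. $\Box$

\end{document}
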